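# Generalization Bounds for Robust Contrastive Learning: A Correction and an Elementary Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Adversarial contrastive learning trains a feature extractor without labels so that a linear classifier fitted afterwards can withstand attacks. Tran et al. bound the adversarial loss of this classifier by an adversarial InfoNCE loss, a sharpness-aware benign InfoNCE loss, and two divergences between feature distributions. We show that their main theorem is false as printed, and we give a short proof of it after two repairs. The additive constant must include a class-prior term, equal to $\log M$ for $M$ balanced classes, and the feature extractor must be continuous in its input. Neither repair can be omitted. The proof uses one estimate for the mean classifier, a connectedness argument, and Hoeffding's inequality on a cover of the parameter space. It needs no PAC-Bayesian theorem and no assumption on how the loss varies with the parameters.

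## 1 Introduction

Contrastive learning (CL) works in two phases. The first fits a feature extractor by minimizing the InfoNCE loss [3], and the second fits a linear classifier on the frozen features. When the classifier will face an adversary, one would like to know which first-phase quantities control its loss.

Tran et al. [1, Theorem 4.9] propose an answer, reproduced as inequality (1) below. They reach it through five preliminary theorems. These include a change of measure, separate comparisons with the benign and adversarial InfoNCE losses, and a PAC-Bayesian sharpness bound that requires additional "mild conditions".

The statement cannot be proved exactly as printed, because a constant feature extractor violates it. In this work we correct it and prove the corrected statement from first principles. Our contributions are as follows.

- **An elementary proof.** One estimate handles both InfoNCE losses. The change of measure is unnecessary, since the worst-case $\chi^2$-divergence of a continuous extractor is either zero or infinite. A covering argument in the style of Norton and Royset [12] replaces the PAC-Bayesian analysis.
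- **Explicit and sharper terms.** The coefficient $1/\tau+e^{1/\tau}$ drops to $1/\tau$, and the error from sampling $K$ negatives drops from order $K^{-1/2}$ to order $K^{-1}$. The extra conditions on the sharpness bound disappear.
- **Counterexamples.** We show that both repairs are needed, and that the added constant is the best possible for balanced classes.

## 2 Related work

### 2.1 Self-Supervised Learning

**Robust CL.** Zou and Liu [8] bound the downstream adversarial risk by an adversarial contrastive risk, with a Rademacher analysis for linear models and neural networks. The bound of [1] differs in involving sharpness and divergences between feature distributions. Its terms $A$ and $B$ already appear in [2], which treats the benign supervised loss.

**Theory of CL.** Bounding the loss of the classifier formed by the class means through Jensen's inequality is due to Arora et al. [4]. Wang and Isola [5] identify the limit of InfoNCE as the number of negatives grows. Wang et al. [6] and Bao et al. [7] compare InfoNCE with the cross-entropy of the mean classifier, and their offsets depend on the number of classes. Our Theorem 4.1 follows this line of argument, with an attacked positive example.

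### 2.2 Flat Minima

Foret et al. [9] bound the population loss by the largest empirical loss in a ball of parameters. Their proof, like its variant for bounded losses [10], has several components:

- a PAC-Bayesian theorem;
- the KL divergence between Gaussians;
- a truncation of the parameter norm;
- a union bound over prior variances;
- a $\chi^2$ tail bound.

The theorem in [9] also assumes that Gaussian noise on the parameters does not lower the population loss. The sharpness bound of [1] is described there as an adaptation of [9] using [11]. We rely on this description, since the version of [1] we worked from does not contain its appendix.

A more elementary route is due to Norton and Royset [12]. They cover a compact parameter set by small balls and apply concentration at a point of largest population loss in each ball. Cha et al. [13] give a related bound with VC terms. We use the idea of [12], and add an ordering of the balls by distance from the origin. This removes compactness and produces the dependence on $\|\theta\|$ that (1) requires.

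## 3 Problem Formulation and Notions

**Data and features.** There are $M\ge2$ classes with probabilities $\pi_c>0$ and distributions $p_c$ on $\mathbb R^d$. Put $p_{\rm data}=\sum_c\pi_cp_c$ and $\pi_{\min}=\min_c\pi_c$. For $\theta\in\mathbb R^T$, the extractor $f_\theta$ is a measurable map from $\mathbb R^d$ to a Euclidean unit ball. This normalization is implicit in the loss bound $L$ of [1].

**Attacks.** Fix a norm on $\mathbb R^d$ and $\epsilon>0$, and let $B_\epsilon(x)$ be the closed ball around $x$. The set $\mathcal A$ consists of all possibly random maps with $\mathbf a(x)\in B_\epsilon(x)$. For $x\sim p_{\rm data}$, let $q_{\rm data}$ and $q^{\mathbf a}$ be the laws of $f_\theta(x)$ and $f_\theta(\mathbf a(x))$. The $f$-divergences for $u(t)=|t-1|$ and $v(t)=(t-1)^2$ are
$$
D_u(P,Q)=\int|dP-dQ|,\qquad D_v(P,Q)=\int\Big(\frac{dP}{dQ}-1\Big)^2dQ,
$$
where $D_v(P,Q)=\infty$ unless $P\ll Q$.

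**First phase.** Fix $\tau,\beta,\rho>0$ and $K\ge1$. Draw $y\sim\pi$, and then independently $x,x^+\sim p_y$ and $x_1^-,\dots,x_K^-\sim p_{\rm data}$. The InfoNCE loss of this tuple is
$$
\log\Big(1+\frac\beta K\sum_{k=1}^K\exp\frac{f_\theta(x)\cdot f_\theta(x_k^-)-f_\theta(x)\cdot f_\theta(x^+)}{\tau}\Big).
$$
Its expectation is $\mathcal L^{\rm un}(\theta)$. Its expectation with $x^+$ replaced by $\mathbf a(x^+)$ is $\mathcal L^{\rm un}(\theta,p^{\mathbf a}_{\rm pos})$. Its average over a sample $\mathcal S$ of $N$ independent benign tuples is $\mathcal L^{\rm un}_{\mathcal S}(\theta)$. With the Euclidean norm on parameters, the sharpness-aware loss is
$$
\mathcal L^\rho_{\mathcal S}(\theta)=\sup_{\|\theta'-\theta\|\le\rho}\mathcal L^{\rm un}_{\mathcal S}(\theta').
$$

**Second phase.** Let $\tau_{\rm CE}(s,y)=-s_y/\tau+\log\sum_ce^{s_c/\tau}$. As in [1], an adversary $\bar{\mathbf a}$ assigns an attack $\bar{\mathbf a}_{W,\theta}\in\mathcal A$ to each weight matrix $W$, and
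$$
\mathcal L^{\rm adv}(\theta,\bar{\mathbf a})=\inf_W\ \mathbb E\Big[\tau_{\rm CE}\big(Wf_\theta(\bar{\mathbf a}_{W,\theta}(x)),y\big)^{1/2}\Big].
$$
Our proofs are unchanged if the members of $\mathcal A$ may also read the label.

**The statement of [1].** Theorem 4.9 of [1] asserts that, with probability at least $1-\delta$ and for all $0\le\lambda\le1$,
$$
\begin{aligned}
\mathcal L^{\rm adv}(\theta,\bar{\mathbf a})\le{}&\lambda\Big[\sup_{\mathbf a\in\mathcal A}\big\{\mathcal L^{\rm un}(\theta,p^{\mathbf a}_{\rm pos})+\gamma D_u(q^{\mathbf a},q_{\rm data})\big\}+A\Big]^{1/2}\\
&+(1-\lambda)\big[\mathcal L^\rho_{\mathcal S}(\theta)+A+B\big]^{1/2}\Big[1+\sup_{\mathbf a\in\mathcal A}D_v(q^{\mathbf a},q_{\rm data})^{1/2}\Big].
\end{aligned}\tag{1}
$$
Here $\gamma=1/\tau+e^{1/\tau}$, $A=-O(1/\sqrt K)-\log\beta-O(1/\beta)$, and
$$
B=\frac1{\sqrt N}\Big[G+\log\frac1\delta+\frac{L^2}8+2L+O(\log(N+T))\Big],
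$$
with
$$
G=\frac T2\log\Big(1+\frac{\|\theta\|^2}{T\sigma^2}\Big),\qquad L=\frac2\tau+\log(1+\beta),\qquad\sigma=\frac{\rho}{\sqrt T+\sqrt{\log N}}.
$$
A summand of weight zero is omitted. We read each $O(\cdot)$ as a term of either sign whose constant may depend on $\tau$. Section 5.2 shows that this reading is forced for $A$.

## 4 Proposed Framework

### 4.1 Theory Development

We state three independent facts and then combine them. Complete proofs are in the Appendix.

Let $\bar W$ be the matrix with rows $\mu_c=\mathbb E_{x\sim p_c}f_\theta(x)$. This is the only classifier we use. Its cross-entropy under an attack $\mathbf a$ is
$$
R(\mathbf a)=\mathbb E\,\tau_{\rm CE}\big(\bar Wf_\theta(\mathbf a(x)),y\big).
$$
The first theorem bounds it by first-phase quantities.

**Theorem 4.1.** *For every $\theta$ and every $\mathbf a\in\mathcal A$,*
$$
R(\mathbf a)\le\mathcal L^{\rm un}(\theta,p^{\mathbf a}_{\rm pos})+\frac1\tau D_u(q^{\mathbf a},q_{\rm data})+A_*,\qquad A_*=\log\frac1{\pi_{\min}}-\log\beta+\frac{e^{2/\tau}}K.
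$$

*Remark 4.2.* The identity attack gives $R(\mathrm{id})\le\mathcal L^{\rm un}(\theta)+A_*$, so the benign loss needs no separate argument. Apart from $\log(1/\pi_{\min})$, the term $A_*$ has the form prescribed for $A$.

The next theorem accounts for the last factor of (1).

**Theorem 4.3.** *Suppose that $x\mapsto f_\theta(x)$ is continuous and that $\sup_{\mathbf a\in\mathcal A}D_v(q^{\mathbf a},q_{\rm data})<\infty$. Then $f_\theta$ is constant on $B_\epsilon(x)$ for every $x$ in the support of $p_{\rm data}$.*

It remains to pass from the population loss to the sample.

**Theorem 4.4.** *Let $0<\delta<1$ and $\Delta=\min\{L,4/\tau\}$. With probability at least $1-\delta$, every $\theta\in\mathbb R^T$ satisfies $\mathcal L^{\rm un}(\theta)\le\mathcal L^\rho_{\mathcal S}(\theta)+B_*$, where*
$$
B_*=\frac\Delta{\sqrt N}\Bigg[1+\sqrt{T\log\Big(1+\frac{8\|\theta\|^2}{\rho^2}\Big)+\frac12\log\frac2\delta}\,\Bigg].
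$$
*Moreover,*
$$
B_*\le\frac1{\sqrt N}\Big[G+\log\frac1\delta+\frac{L^2}8+2L+\frac{64}{\tau^2}\Big].\tag{2}
$$

*Remark 4.5.* The right side of (2) is $B$, with the $O(\log(N+T))$ term realized by a constant independent of $N$ and $T$. For large models $B_*$ is much smaller than $B$, since it grows at most like $\sqrt G$. Nothing is assumed about the dependence of $f_\theta$ on $\theta$.

Together these theorems give the corrected form of the main theorem of [1].

**Theorem 4.6.** *With probability at least $1-\delta$, inequality (1) holds with*
$$
\gamma=1/\tau,\qquad A=A_*,\qquad B=B_*,
$$
*simultaneously for all $\lambda\in[0,1]$, all adversaries $\bar{\mathbf a}$, and all $\theta$ for which $x\mapsto f_\theta(x)$ is continuous. In particular, it holds with the $\gamma$ and $B$ of [1] once $\log(1/\pi_{\min})$ is added to their $A$. For $\lambda=1$ it holds deterministically and without continuity.*

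### 4.2 Practical Implications

By Theorem 4.3, the last factor of (1) is either $1$ or $\infty$ for a continuous extractor. The second summand of (1) is therefore informative only when attacks cannot move the features at all. This is a consequence of taking a supremum over all attacks.

The same ingredients give a bound for a single attack. Put $\mathbf a=\bar{\mathbf a}_{\bar W,\theta}$, and let $\tilde q$ and $\tilde q^{\mathbf a}$ be the joint laws of feature and label before and after the attack. If $D_v(\tilde q^{\mathbf a},\tilde q)$ is finite, the density $d\tilde q^{\mathbf a}/d\tilde q$ has second moment $1+D_v(\tilde q^{\mathbf a},\tilde q)$ under $\tilde q$. On the event of Theorem 4.4, Cauchy–Schwarz and Remark 4.2 then give
$$
\mathcal L^{\rm adv}(\theta,\bar{\mathbf a})^2\le R(\mathrm{id})\big[1+D_v(\tilde q^{\mathbf a},\tilde q)\big]\le\big[\mathcal L^\rho_{\mathcal S}(\theta)+A_*+B_*\big]\big[1+D_v(\tilde q^{\mathbf a},\tilde q)\big].
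$$
This version needs no continuity, but its divergence involves labels.

## 5 Counterexamples

In every example the classes are balanced and $f_\theta=f$ does not depend on $\theta$. The perturbation assumption of [9] thus holds with equality, and $\mathcal L^\rho_{\mathcal S}+B\to\mathcal L^{\rm un}$ almost surely as $N\to\infty$. We always take this limit first.

A softmax gives probability greater than $1/2$ to at most one label. Hence, whenever the attacked feature is independent of the label,
$$
\mathcal L^{\rm adv}(\theta,\bar{\mathbf a})\ge\tfrac12\sqrt{\log2}.\tag{3}
$$

### 5.1 The Printed Statement

Let $f$ be a constant unit vector. Every InfoNCE loss equals $\log(1+\beta)$, and every divergence vanishes. With the printed $A$, both brackets containing $A$ in (1) tend to $0$ as $K=\beta\to\infty$, whatever the implied constants. This contradicts (3) for every $\lambda$.

### 5.2 The Additive Constant

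Let $p_c$ be uniform on $[c-\frac14,c+\frac14]\subset\mathbb R$, and let $e_1,\dots,e_M$ be orthonormal. Choose a continuous $f$ equal to $e_c$ on $[c-\frac13,c+\frac13]$. For $\epsilon=\frac1{12}$, no attack changes the features. The law of large numbers and bounded convergence give
$$
\lim_{K=\beta\to\infty}\big(\mathcal L^{\rm un}-\log\beta\big)=\eta_\tau-\log M,\qquad\eta_\tau=\log\big(1+(M-1)e^{-1/\tau}\big).\tag{4}
$$
Since $R(\mathrm{id})=\eta_\tau$, Theorem 4.1 becomes an equality in this limit. Also $\eta_\tau\to0$ as $\tau\to0$. Replacing $\log M$ in $A_*$ by any smaller constant would therefore make the brackets negative for small $\tau$. We make no optimality claim for unbalanced classes.

Now keep $K$ fixed. With probability $(1-1/M)^K$ no negative has the anchor's class, so
$$
\lim_{\beta\to\infty}\big(\mathcal L^{\rm un}-\log\beta\big)\le-(1-1/M)^K/\tau.
$$
The error term in $A$ must therefore be allowed to be positive and to depend on $\tau$.

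### 5.3 Continuity

Keep these distributions, but take $\epsilon=M$. Let $f(x)=e_c$, where $c\in\{1,\dots,M\}$ is nearest to $x$ and ties are broken downward. Then $q_{\rm data}$ is uniform on $\{e_1,\dots,e_M\}$ and every $q^{\mathbf a}$ is supported there, so $D_v(q^{\mathbf a},q_{\rm data})\le M-1$.

Take $\lambda=0$ and $A=A_*$. By (4), the right side of (1) is at most $\sqrt{\eta_\tau}\,(1+\sqrt{M-1})$ in the limit. However, the attack that replaces each data point by an independent draw from $p_{\rm data}$ satisfies (3). For small $\tau$, inequality (1) thus fails without continuity, even with the corrected constant.

This attack preserves both $p_{\rm data}$ and $q_{\rm data}$, while the infimum of the benign supervised loss over $W$ is $0$. It therefore also refutes the change-of-measure bound [1, Theorem 4.1], which our proof avoids.

## 6 Conclusion

The bound of Tran et al. holds for continuous feature extractors once $\log(1/\pi_{\min})$ is added to its constant, and it fails if either repair is omitted. Its proof needs only the mean classifier, the connectedness of a ball, and Hoeffding's inequality. The proof also shows that the worst-case $\chi^2$-divergence takes only the values zero and infinity, so it cannot distinguish degrees of robustness among continuous extractors.

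## Appendix: Proofs

### A.1 Proof of Theorem 4.1

For $\|w\|\le1$ put $\psi(w)=\log\mathbb E_{x^-\sim p_{\rm data}}e^{w\cdot f_\theta(x^-)/\tau}$, so that $|\psi|\le1/\tau$. Jensen's inequality within each class gives
$$
e^{\psi(w)}\ge\pi_{\min}\sum_ce^{w\cdot\mu_c/\tau}.
$$
Let $z=f_\theta(x)\sim q_{\rm data}$ and $z'=f_\theta(\mathbf a(x^+))\sim q^{\mathbf a}$. Given $y$, these are independent and $z$ has mean $\mu_y$. Therefore
$$
\begin{aligned}
R(\mathbf a)&\le\mathbb E\big[-z'\cdot\mu_y/\tau+\psi(z')\big]-\log\pi_{\min}\\
&\le\mathbb E\big[-z'\cdot z/\tau+\psi(z)\big]+\tfrac1\tau D_u(q^{\mathbf a},q_{\rm data})-\log\pi_{\min}.
\end{aligned}\tag{5}
$$
Let $U=\frac1K\sum_ke^{z\cdot f_\theta(x_k^-)/\tau}$. Dropping the $1$ inside the logarithm of the InfoNCE loss gives
$$
\mathbb E\big[-z'\cdot z/\tau+\log U\big]\le\mathcal L^{\rm un}(\theta,p^{\mathbf a}_{\rm pos})-\log\beta.\tag{6}
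$$
Given $z$, the variable $U$ averages $K$ independent terms in $[e^{-1/\tau},e^{1/\tau}]$ with mean $m=e^{\psi(z)}$. Its variance is thus at most $e^{1/\tau}m/K$. Conditionally on $z$,
$$
\psi(z)-\mathbb E\log U=\mathbb E\log\frac mU\le\mathbb E\frac mU-1=\mathbb E\frac{(U-m)^2}{mU}\le\frac{e^{2/\tau}}K.\tag{7}
$$
Average (7) over $z$ and add it to (5) and (6). ∎

### A.2 Proof of Theorem 4.3

Let $x$ lie in the support of $p_{\rm data}$, and let $\|x'-x\|<\epsilon$. Consider the attack that sends $B_\epsilon(x')$ to $x'$ and fixes all other points. Since $B_\epsilon(x')$ is a neighborhood of $x$, the law $q^{\mathbf a}$ has an atom at $f_\theta(x')$. Since $D_v(q^{\mathbf a},q_{\rm data})$ is finite, so does $q_{\rm data}$.

Thus $f_\theta$ maps the open $\epsilon$-ball around $x$ into the countable set of atoms of $q_{\rm data}$. The image is connected, so it is a single point. By continuity, $f_\theta$ is constant on the closed ball as well. ∎

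### A.3 Proof of Theorem 4.4

We use Hoeffding's inequality [14]. For $N$ i.i.d. variables in an interval of length $\Delta$ and $0<\eta<1$, it states that the expectation exceeds the sample mean by more than $\Delta\sqrt{\log(1/\eta)/(2N)}$ with probability at most $\eta$. The loss of a tuple lies in $[\log(1+\beta e^{-2/\tau}),\log(1+\beta e^{2/\tau})]$, whose length is at most $\min\{L,4/\tau\}=\Delta$.

**The cover.** For $j=1,2,\dots$, let $v_j$ be a point of least norm in the closed set $\mathbb R^T\setminus(C_1\cup\dots\cup C_{j-1})$. Let $C_j$ be the open ball of radius $\rho/2$ around $v_j$. In particular $v_1=0$.

Put $r=\|\theta\|/\rho$. If $\theta\notin C_1\cup\dots\cup C_{j-1}$, then $v_1,\dots,v_j$ have norm at most $\|\theta\|$. The open balls of radius $\rho/4$ around them are disjoint and lie within distance $\|\theta\|+\rho/4$ of the origin. Comparing volumes gives $j\le(1+4r)^T$. Hence $\theta$ belongs to some $C_j$, and the first such index satisfies
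$$
j\le(1+8r^2)^T,\tag{8}
$$
because $j=1$ when $r<1/2$, and $4r\le8r^2$ otherwise.

**The union bound.** Choose $w_j\in C_j$ with $\mathcal L^{\rm un}(w_j)\ge\sup_{C_j}\mathcal L^{\rm un}-\Delta/\sqrt N$. These points do not depend on $\mathcal S$. Apply Hoeffding's inequality at $w_j$ with $\eta=\delta/(2j^2)$, and note that these values sum to less than $\delta$. With probability at least $1-\delta$, for all $j$ and all $\theta\in C_j$,
$$
\mathcal L^{\rm un}(\theta)\le\mathcal L^{\rm un}(w_j)+\frac\Delta{\sqrt N}\le\mathcal L^{\rm un}_{\mathcal S}(w_j)+\frac\Delta{\sqrt N}\Big[1+\sqrt{\log j+\tfrac12\log\tfrac2\delta}\,\Big].
$$
Since $\|w_j-\theta\|<\rho$, we have $\mathcal L^{\rm un}_{\mathcal S}(w_j)\le\mathcal L^\rho_{\mathcal S}(\theta)$. Together with (8), this proves the first claim.

**Comparison with $B$.** From $1+8r^2\le(1+r^2)^8$ and $T\sigma^2\le\rho^2$ we get $T\log(1+8r^2)\le16G$. Subadditivity of the square root and the AM–GM inequality give
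$$
\sqrt N\,B_*\le2\Delta+4\Delta\sqrt G+\Delta\sqrt{\tfrac12\log\tfrac1\delta}\le2\Delta+\big(G+4\Delta^2\big)+\Big(\log\frac1\delta+\frac{\Delta^2}8\Big).
$$
Now $\Delta\le L$ and $4\Delta^2\le64/\tau^2$ yield (2). ∎

### A.4 Proof of Theorem 4.6

Take $W=\bar W$ and $\mathbf a=\bar{\mathbf a}_{\bar W,\theta}$. Jensen's inequality gives $\mathcal L^{\rm adv}(\theta,\bar{\mathbf a})\le R(\mathbf a)^{1/2}$. Theorem 4.1 then proves the case $\lambda=1$.

On the event of Theorem 4.4, Theorem 4.1 for the identity attack gives
$$
0<R(\mathrm{id})\le\mathcal L^\rho_{\mathcal S}(\theta)+A_*+B_*.
$$
If the supremum of $D_v$ is infinite, then so is the right side of (1) for $\lambda=0$. Otherwise Theorem 4.3 gives $R(\mathbf a)=R(\mathrm{id})$, and the display proves the case $\lambda=0$. Every other $\lambda$ follows by taking a convex combination of these two inequalities. ∎
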